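# SHORT PROOFS FOR THE TIKHONOV REGULARIZED ESTIMATOR: CONSISTENCY, AND THE LINEAR IV MISE EXPANSION UNDER AMENDED CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the two principal results of Gagliardini and Scaillet (2006) on the Tikhonov Regularized (TiR) estimator. Their consistency theorem is obtained in full from one inequality. Their expansion of the Mean Integrated Squared Error (MISE) is proved for linear instrumental regression with efficient weights, by comparing the estimator with a sample average whose MISE equals the announced formula exactly. The regularity conditions printed for this expansion turn out to be mutually contradictory, so we replace them. Our conditions require eighth moments, smoothness, a kernel with exponential tails, trimming, and a rate for the estimated weights. They place no restriction on the eigenfunctions, and an example shows that they are compatible with the original bandwidth conditions.

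**Keywords and phrases:** Tikhonov Regularization, Instrumental Variable, Mean Integrated Squared Error, Kernel Estimation.

**JEL classification:** C13, C14. **AMS classification:** 62G08, 62G20.

## 1 Introduction

Recovering a function from a conditional moment restriction is an ill-posed problem, and a common remedy is to penalize the estimation criterion. Hall and Horowitz (HH, 2005) and Darolles, Fan, Florens and Renault (DFFR, 2011) obtain convergence rates with an $L^2$ penalty. Gagliardini and Scaillet (GS, 2006) use a Sobolev penalty. Their Theorem 1 gives consistency with a data dependent regularization parameter. Their Proposition 3 gives an asymptotic equivalent of the MISE, from which they derive optimal rates and a selection rule. The second result is the difficult one. GS prove it for linear Instrumental Variable (IV) regression through four lemmas, whose proofs and further auxiliary lemmas are left to a separate technical report.

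This paper gives self-contained proofs of both results, the second in amended form.

First, we prove the consistency theorem at full strength. The original proof is already short and the idea is classical, so we claim only an economy of presentation.

Second, we give a short proof of the MISE expansion for linear IV regression. This is our main contribution. We construct an unsmoothed sample average whose MISE is exactly the GS formula. One deterministic inequality bounds its distance to the estimator, and one lemma on kernel averages shows that the bound is negligible.

Third, we show that no distribution satisfies the regularity conditions listed by GS. Read literally, their Proposition 3 is therefore true but empty, and a version with content needs different conditions. Ours are Assumptions C in Appendix 1, which concern moments, smoothness, kernel tails, trimming and the estimated weights. They are not a subset of the printed conditions: some requirements are removed and others are added.

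Section 2 defines the estimator and discusses earlier work. Section 3 treats consistency, Section 4 treats the MISE, and Section 5 concludes. The Appendices contain all proofs and use no lemma of GS.

## 2 Penalized minimum distance estimators

### 2.1 The general setting

Let $\|.\|$ and $\langle .,.\rangle$ be the norm and scalar product of $L^2=L^2[0,1]$. Let $H$ be the Sobolev space with norm $\|\varphi\|_H^2=\|\varphi\|^2+\|\nabla\varphi\|^2$. Given a sample criterion $Q_T$ with population counterpart $Q_\infty$, a penalty $G$ and $\lambda_T>0$, the estimator of $\varphi_0\in\Theta$ is

$$\hat\varphi\in\arg\min_{\varphi\in\Theta}\ Q_T(\varphi)+\lambda_TG(\varphi).\tag{1}$$

The TiR estimator corresponds to $G=\|.\|_H^2$.

### 2.2 Linear moment restrictions

Let $R_t=(Y_t,X_t,Z_t)$, $t=1,\dots,T$, be i.i.d. copies of $R=(Y,X,Z)\in\mathbb R\times[0,1]\times\mathbb R^{d_Z}$, and put $d=d_Z+2$. The model and the efficient weight are

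$$Y=\varphi_0(X)+U,\qquad E[U\mid Z]=0,\qquad\Omega_0(z)=1/E[U^2\mid Z=z].\tag{2}$$

The letter $f$ denotes joint, marginal and conditional densities. With bandwidth $h=h_T$ and $K_h=h^{-d}K(\cdot/h)$, set $\hat f(r)=T^{-1}\sum_tK_h(r-R_t)$ and $\hat f(x,z)=\int\hat f(y,x,z)dy$. Given an estimator $\hat f(z)$ of $f(z)$ and a weight $\hat\Omega\ge0$, the GS criterion is

$$Q_T(\varphi)=\frac1T\sum_{t=1}^T\frac{\hat\Omega(Z_t)}{\hat f(Z_t)^2}\left(\int_0^1\!\!\int(\varphi(x)-y)\hat f(y,x,Z_t)\,dy\,dx\right)^2.\tag{3}$$

The ratio $\hat\Omega/\hat f^2$ is set to zero where $\hat f$ vanishes. As in Equation (34) of GS, the TiR estimator in this model is the unique minimizer of $Q_T+\lambda_T\|.\|_H^2$ over all of $H$.

Let $(A\varphi)(z)=E[\varphi(X)\mid Z=z]$. We write $A^*$ for its adjoint with respect to $\langle .,.\rangle_H$ and the scalar product $E[\Omega_0(Z)g_1(Z)g_2(Z)]$.

### 2.3 Links with the literature

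Comparing the penalized criterion at $\hat\varphi$ and at $\varphi_0$ is the standard route to convergence of Tikhonov regularization (Engl, Hanke and Neubauer (1996), Chapter 10). Chen and Pouzo (2012) give general consistency results for penalties with compact level sets.

The only proofs of the exact MISE expansion that we know are those of GS and of the journal version, Gagliardini and Scaillet (2012). The latter also allows exogenous regressors and again relies on a technical report. Our comparisons and our incompatibility result concern the 2006 text; we have not examined the conditions or proofs of the journal version. Carrasco and Florens (2011) obtain a related formula in deconvolution, where the operator is known.

Our ingredients have precedents. Deterministic bounds on a sample Tikhonov inverse are used by HH, DFFR and Babii (2016), who also works with i.i.d. leading terms. Testing the difference of two variational equations against the error is the method of Strang's first lemma (Ciarlet (1978), Section 4.1). Our treatment of kernel averages follows the linearization and projection scheme of Newey and McFadden (1994, Section 8). The simplification comes from combining these tools around the unsmoothed average, and from treating the random denominator as part of the weight.

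## 3 Consistency of the TiR estimator

Write $F_\lambda=Q_\infty+\lambda G$, $\bar\delta_T=\sup_\Theta|Q_T-Q_\infty|$, and

$$C_\varepsilon(\lambda)=\inf\{F_\lambda(\varphi)-F_\lambda(\varphi_0):\varphi\in\Theta,\ \|\varphi-\varphi_0\|\ge\varepsilon\}.$$

**Theorem 1:** *Let $\varphi_0\in\Theta$, and let $\lambda_T>0$ be random with $\lambda_T\xrightarrow{p}0$. Suppose that, for some $a\ge0$,*

(i) *$\liminf_{\lambda\downarrow0}\lambda^{-a}C_\varepsilon(\lambda)>0$ for every $\varepsilon>0$;*

(ii) *$\bar\delta_T/\lambda_T^a\xrightarrow{p}0$.*

*Then any estimator (1) satisfies $\|\hat\varphi-\varphi_0\|\xrightarrow{p}0$.*

**Proof:** See Appendix 2.

This contains Theorem 1 of GS. Their Condition (iv) gives (i). They also assume $T^b\bar\delta_T=O_p(1)$ and $(T\lambda_T^{a/b})^{-1}\to0$ almost surely, for some $b>0$. This gives (ii), since $\bar\delta_T/\lambda_T^a=T^b\bar\delta_T\,(T\lambda_T^{a/b})^{-b}$.

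The next statement covers their Proposition 2 and Lemma A.1.

**Proposition 2:** *Let $Q_\infty\ge0=Q_\infty(\varphi_0)$ and let $G$ be bounded below. Condition (i) holds with $a=1$ in each of the following cases:*

(a) *$G(\varphi_n)\to\infty$ whenever $\varphi_n\in\Theta$, $\inf_n\|\varphi_n-\varphi_0\|>0$ and $Q_\infty(\varphi_n)\to0$;*

(b) *$G=\|.\|_H^2$, the set $\Theta\subset H$ is closed for $\|.\|$, and $Q_\infty$ is continuous for $\|.\|$ and vanishes only at $\varphi_0$.*

**Proof:** See Appendix 2.

## 4 Mean Integrated Square Error

### 4.1 The expansion

Suppose that $A$ is injective. Let $(\phi_j)$ be an orthonormal basis of $H$ with $A^*A\phi_j=\nu_j\phi_j$ and $\nu_j>0$. Define

$$V_T(\lambda)=\frac1T\sum_{j=1}^\infty\frac{\nu_j\|\phi_j\|^2}{(\lambda+\nu_j)^2},\qquad b(\lambda)=\|(\lambda+A^*A)^{-1}A^*A\varphi_0-\varphi_0\|,$$

and $M_T(\lambda)=V_T(\lambda)+b(\lambda)^2$. Assumptions C involve a sequence

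$$\tau_T\ge h_T^m+\frac1{Th_T^{d_Z+1}},$$

where $m$ is the order of the kernel. This sequence bounds the effects of trimming and of estimating the weights.

**Theorem 3:** *Consider model (2) with $A$ injective, under Assumptions C. Let $h_T\to0$ and $\lambda_T\to0$ be deterministic, with*

$$Th_T\lambda_T^2\to\infty,\qquad\tau_T=o\big(\lambda_T\sqrt{M_T(\lambda_T)}\big).\tag{4}$$

*Then the TiR estimator satisfies*

$$E\|\hat\varphi-\varphi_0\|^2=M_T(\lambda_T)\,(1+o(1)).$$

**Proof:** See Appendix 3.

The conclusion is Equation (13) of GS. To compare the tuning conditions, take

$$\tau_T=\frac1{Th_T^{d_Z+d/2}}+h_T^m\log T.\tag{5}$$

Conditions (12) of GS then read, for some $\varepsilon>0$,

$$\tau_T=o(\lambda_Tb(\lambda_T)),\qquad\frac1{Th_T^{d+d_Z}}=O(1),\qquad\frac1{Th_T}+h_T^{2m}\log T=O(\lambda_T^{2+\varepsilon}).\tag{6}$$

They imply (4), because $b\le\sqrt{M_T}$.

The proof uses the Sobolev norm only as a Hilbert norm that dominates $\|.\|$. Taking $H=L^2$ therefore gives the expansion for the $L^2$ penalty, Equation (15) of GS, under the same assumptions.

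### 4.2 Why the regularity conditions must be amended

Assumptions B.1, B.2 and B.4 of GS require that $X\in[0,1]$, that $f\in C^m(\mathbb R^d)$ with $m\ge2$, and that $\int K=1$. Integrating the last inequality of their Assumption B.6 against $f$ gives, for all small $h$,

$$\int_{\{f>0\}}\int|K(v)|\,\frac{(f(r+hv)-f(r))^2}{f(r)}\,dv\,dr<\infty.\tag{7}$$

**Proposition 4:** (i) *If a density $f\in C^1(\mathbb R^d)$ vanishes for $x\notin[0,1]$ and $\int K=1$, then (7) fails for all small $h>0$. Hence Assumptions B of GS are contradictory.*

(ii) *There is a model with an endogenous regressor, a Gaussian instrument and injective $A$ in which Assumptions C, (5) and (6) hold together.*

**Proof:** See Appendix 4.

The proof of Theorem 3 makes no use of this proposition.

## 5 Concluding remarks

In the linear IV model, the GS formula is the exact risk of an infeasible linear estimator. Under Assumptions C and (4), the TiR estimator is equivalent to that estimator in mean square. This removes three parts of the original argument: the expansion of a smoothed variance along the spectrum, the separate analysis of the estimation bias, and the eighth-moment bounds for a random inverse operator. Like GS, we do not prove the expansion for nonlinear moment restrictions. We also do not treat their pointwise results.

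## Appendix 1: List of regularity conditions

Distances are measured with $|v|=\sum_i|v_i|$. The letters $C$ and $c$ denote positive constants independent of $T$. For a function $g$ on $\mathbb R^d$, put

$$N(g)=\iint(1+|y|)\,\|g(y,\cdot,z)\|_{L^2(\mathbb R)}\,dy\,dz.$$

**C.1:** *The density of $R$ is in $C^m(\mathbb R^d)$ with $m\ge2$, and $N(\nabla^\alpha f)<\infty$ for $|\alpha|=m$. The conditional density $f(x|z)$ is bounded.*

**C.2:** *$\int K=1$, $\int v^\alpha K(v)dv=0$ for $0<|\alpha|<m$, and $|K(v)|\le Ce^{-2|v|}$.*

**C.3:** *$E[U^8\mid X,Z]\le C$, $\Omega_0\le C$ and $\varphi_0\in C^m[0,1]$. On $\{f(z)>0\}$, the map $z\mapsto\Omega_0(z)f(\cdot|z)\in L^2$ has bounded continuous derivatives up to order $m$.*

**C.4:** *The weight $\hat\Omega$ vanishes outside a deterministic open set $\mathcal Z_T$, on which*

$$Th^{d_Z}f(z)\ge1,\qquad\int e^{-2|v|}f(z+hv)\,dv\le Cf(z).$$

*If $\ell$ is the distance from $(X,Z)$ to the complement of $(0,1)\times\mathcal Z_T$, then*

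$$E[e^{-\ell/h}]+\frac{\operatorname{vol}(\mathcal Z_T)}{Th^{d_Z+1}}=O(\tau_T).$$

**C.5:** *With $\omega(z)=\hat\Omega(z)f(z)^2/(\Omega_0(z)\hat f(z)^2)$, the variable*

$$\gamma=\frac1T\sum_{t:Z_t\in\mathcal Z_T}(\omega(Z_t)-1)^2\,\Omega_0(Z_t)\frac{\|\hat f(\cdot,Z_t)\|^2}{f(Z_t)^2}$$

*satisfies $E[\gamma^4]=O(\tau_T^4)$.*

Assumption C.1 retains B.2 and B.3 of GS and replaces B.7 by an integrability condition. Assumption C.2 strengthens their kernel conditions, while allowing Gaussian and compactly supported kernels. In C.3, the bounds on $E[U^8\mid X,Z]$ and $\Omega_0$ are additions, and the smoothness requirement replaces B.11 and B.12. Assumption C.4 replaces B.6 and B.13, and specifies the trimming that GS note is generally needed. Assumption C.5 is a rate for the estimated weight, in place of the four high-level conditions B.14-B.17. Their Assumption B.10 has no counterpart.

## Appendix 2: Consistency of the TiR estimator

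**Proof of Theorem 1:** Since $\hat\varphi$ minimizes (1) and $\varphi_0\in\Theta$,

$$F_{\lambda_T}(\hat\varphi)-F_{\lambda_T}(\varphi_0)\le2\bar\delta_T.$$

Fix $\varepsilon>0$. By (i), there is $c>0$ such that $C_\varepsilon(\lambda)\ge c\lambda^a$ for $0<\lambda\le c$. Hence

$$P[\|\hat\varphi-\varphi_0\|\ge\varepsilon]\le P[\lambda_T>c]+P[2\bar\delta_T\ge c\lambda_T^a]\to0.\qquad\blacksquare$$

**Proof of Proposition 2:** Let $\eta$ be the infimum of $Q_\infty$ over

$$\{\varphi\in\Theta:\|\varphi-\varphi_0\|\ge\varepsilon,\ G(\varphi)\le G(\varphi_0)+1\}.$$

In case (a), $\eta>0$ by hypothesis. In case (b), the set is compact in $L^2$, as are the closed balls of $H$ (Rellich's theorem), so again $\eta>0$. Distinguishing whether $G(\varphi)$ exceeds $G(\varphi_0)+1$ gives, for small $\lambda$,

$$C_\varepsilon(\lambda)\ge\min\{\lambda,\ \eta-\lambda(G(\varphi_0)-\inf G)\}=\lambda.\qquad\blacksquare$$

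## Appendix 3: The MISE of the TiR estimator

We take $T$ large, drop it from $h,\lambda,\tau$, and write $k=d_Z$. Note that $1/T\le1/(Th)\le\tau$. The symbol $E_T$ denotes the average over the sample. For a random element $\zeta$ of a Hilbert space, $\|\zeta\|_q=(E\|\zeta\|^q)^{1/q}$. Tensors carry the Hilbert-Schmidt norm, which dominates the operator norm.

We use the inequalities of Burkholder and Rosenthal (see Pinelis (1994), Theorem 4.1). For $q\ge2$ and martingale differences $d_t$ in a separable Hilbert space,

$$\Big\|\sum d_t\Big\|_q\le C_q\Big(\sum\|d_t\|_q^2\Big)^{1/2}.\tag{8}$$

If the $d_t$ are also independent,

$$\Big\|\sum d_t\Big\|_q\le C_q\Big(\sum\|d_t\|_2^2\Big)^{1/2}+C_q\Big(\sum\|d_t\|_q^q\Big)^{1/q}.\tag{9}$$

### A.3.1 The linear term

Define the $L^2$-valued functions

$$p(z)=\Omega_0(z)^{1/2}f(\cdot|z),\qquad\psi(y,x,z)=(y-\varphi_0(x))\,\Omega_0(z)f(\cdot|z).$$

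The function $p$ is bounded. Put $\Gamma=E[p(Z)\otimes p(Z)]$ and $\xi=E_T[\psi(R)]$. If $\iota:H\to L^2$ is the inclusion, then $A^*A=\iota^*\Gamma\iota$. The linear term is

$$\mathcal L=(\lambda+A^*A)^{-1}(\iota^*\xi-\lambda\varphi_0).\tag{10}$$

**Lemma A.1:** *$E\|\mathcal L\|^2=M_T$, $\ \|\mathcal L\|_4\le C\sqrt{M_T}$, and $M_T=O(1)$.*

**Proof:** The mean of $\mathcal L$ has norm $b(\lambda)\le\|\varphi_0\|_H$. Its centered part is the average of $T$ independent copies of

$$\zeta=(\lambda+A^*A)^{-1}\iota^*\psi(R)=\sum_j\frac{U\,\Omega_0(Z)(A\phi_j)(Z)}{\lambda+\nu_j}\,\phi_j,$$

where the series converges in mean square in $H$. By (2), the numerators have covariances $\langle\phi_j,A^*A\phi_l\rangle_H=\nu_j1\{j=l\}$. Thus $E\|\zeta\|^2=TV_T$, which proves the first claim.

Next, $\zeta$ is $U$ times a function of $Z$ with norm at most $C/\lambda$. Hence $V_T\le C/(T\lambda^2)$, and $M_T=O(1)$. Since C.3 gives $E[U^4|Z]\le CE[U^2|Z]$, we also have $E\|\zeta\|^4\le C\lambda^{-2}TV_T$. By (9),

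$$E\|\mathcal L-E\mathcal L\|^4\le CV_T\big(V_T+(T\lambda)^{-2}\big)\le CV_T^2.$$

The last step uses $T\lambda^2\ge1$ and $V_T\ge c/T$, which follows from the term $j=1$. $\blacksquare$

### A.3.2 The first-order condition

Let $\chi$ be the indicator of $\mathcal Z_T$. Define an element $\kappa=(\kappa_1,\kappa_2)$ of $L^2\oplus\mathbb R$ by

$$\kappa(z,R)=\frac{\chi(z)\Omega_0(z)^{1/2}}{f(z)}\left(\int K_h((y,\cdot,z)-R)\,dy,\ \int_0^1\!\!\int(y-\varphi_0(x))K_h((y,x,z)-R)\,dy\,dx\right),$$

and set $(\hat p(z),\hat u(z))=T^{-1}\sum_s\kappa(z,R_s)$. Then (3) and C.5 read

$$Q_T(\varphi)=E_T\big[\omega\,(\langle\hat p,\varphi-\varphi_0\rangle-\hat u)^2\big],\qquad\gamma=E_T[(\omega-1)^2\|\hat p\|^2].$$

We also set

$$\hat\Gamma=E_T[\hat p\otimes\hat p],\qquad\hat\xi=E_T[\hat u\,\hat p],\qquad\Delta=E_T[\|\hat p-p\|^2+\hat u^2].$$

These three quantities involve neither $\hat\Omega$ nor an estimated denominator.

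**Lemma A.2:** *For every sample, $\mathcal R=\hat\varphi-\varphi_0-\mathcal L$ satisfies*

$$\|\mathcal R\|_H\le\frac{\|\hat\xi-\xi\|+\sqrt{\gamma\Delta}}{\lambda}+\left(\frac{\|\hat\Gamma-\Gamma\|+\gamma}{\lambda}+\sqrt{\frac\gamma\lambda}\right)\|\mathcal L\|.$$

**Proof:** Put $\rho=\langle\hat p,\mathcal R\rangle$ and $e=\langle\hat p,\mathcal L\rangle$. Testing the first-order condition for $\hat\varphi$ and Equation (10) against $\mathcal R$ gives

$$E_T[\omega\rho(\rho+e-\hat u)]+\lambda\langle\varphi_0+\mathcal L+\mathcal R,\mathcal R\rangle_H=0,$$

$$\langle\Gamma\mathcal L-\xi,\mathcal R\rangle+\lambda\langle\varphi_0+\mathcal L,\mathcal R\rangle_H=0.$$

Subtracting,

$$\lambda\|\mathcal R\|_H^2+E_T[\omega\rho^2]=\langle\hat\xi-\xi-(\hat\Gamma-\Gamma)\mathcal L,\mathcal R\rangle+E_T[(\omega-1)\rho\hat u]+E_T[(1-\omega)\rho e].$$

The second term on the right is at most $\sqrt{\gamma\Delta}\,\|\mathcal R\|$. For the third, use $|1-\sqrt\omega|\le|1-\omega|$ to get

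$$(1-\omega)\rho e=2\sqrt\omega\,\rho\,(1-\sqrt\omega)e+(1-\sqrt\omega)^2\rho e\le\omega\rho^2+(1-\omega)^2(e^2+|\rho e|).$$

The terms $E_T[\omega\rho^2]$ cancel. Since $\|\mathcal R\|\le\|\mathcal R\|_H$, we are left with

$$\lambda\|\mathcal R\|_H^2\le\Big(\|\hat\xi-\xi\|+\sqrt{\gamma\Delta}+(\|\hat\Gamma-\Gamma\|+\gamma)\|\mathcal L\|\Big)\|\mathcal R\|_H+\gamma\|\mathcal L\|^2.$$

For nonnegative numbers, $x^2\le B_1x+B_2$ implies $x\le B_1+\sqrt{B_2}$. $\blacksquare$

### A.3.3 Control of the kernel averages

**Lemma A.3:** *Under C.1-C.4,*

$$\|\Delta\|_4\le C\tau,\qquad\|\hat\Gamma-\Gamma\|_4\le C\big(\tau+(Th)^{-1/2}\big),\qquad\|\hat\xi-\xi\|_2\le C\tau.$$

**Proof:** Put $\delta(z,R)=\kappa(z,R)-(p(z),0)$ and $\beta(z)=E\delta(z,R)$. For a set $J$ of indices, let $D_J(z)=T^{-1}\sum_{s\in J}\delta(z,R_s)$. The sum over all indices is $D=(\hat p-p,\hat u)$.

*(i) Bounds at a fixed point $z$.* Let

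$$n(z)=\frac{\chi(z)}{Th^kf(z)}\le1,\qquad w(z,Z)=Tn(z)\,e^{-2|z-Z|/h}.$$

We have $\int w(z,Z)f(z)dz\le C$, and $Ew(z,Z)\le C$ by C.4. Assumptions C.2 and C.3 give

$$|\kappa_1(x)|\le Cw\,h^{-1}e^{-2|x-X|/h},\qquad|\kappa_2|\le Cw(1+|U|),\qquad\|\kappa\|\le Cw\,h^{-1/2}(1+|U|).\tag{11}$$

As $f(x|z)$ is bounded, the first two bounds show that $\|\beta(z)\|\le C$.

A shift by at most $|v|$ multiplies $N$ by at most $1+|v|$. Taylor's formula with integral remainder, C.1 and C.2 therefore give $N(K_h*f-f)\le Ch^m$. Using $E[U|Z]=0$ and $P[Z\notin\mathcal Z_T]\le E[e^{-\ell/h}]$, we obtain

$$E\|\beta(Z)\|\le C\,P[Z\notin\mathcal Z_T]+C\,N(K_h*f-f)\le C\tau.$$

Define $\sigma^2(z)=n(z)/h+\|\beta(z)\|+1/T$. Since $En(Z)=\operatorname{vol}(\mathcal Z_T)/(Th^k)$,

$$\sigma^2\le C/h,\qquad E\sigma^2(Z)\le C\tau.\tag{12}$$

By (11), $E\|\kappa(z,R)\|^q\le Ch^{-q/2}(Tn)^{q-1}$ for $q=2,8$. So (9) bounds the centered part of $D_J(z)$ in $\|.\|_8$ by $Ch^{-1/2}(n^{1/2}+n^{7/8})\le C\sigma$. Its mean has norm at most $\|\beta\|\le C\sigma$. Together with (11), this gives, for every $J$,

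$$\|D_J(z)\|_8\le C\sigma(z),\qquad T^{-1}\|\delta(z,R)\|\le C(1+|U|)\min\{\sigma(z),\sigma^2(z)\}.\tag{13}$$

*(ii) The quadratic term.* Expand $\Delta^4=(E_T\|D\|^2)^4$ as an average over quadruples $(t_1,\dots,t_4)$. Fix a quadruple, condition on $Z_{t_1},\dots,Z_{t_4}$, and let $J$ be the set of the other indices. Each $D(Z_{t_i})$ is $D_J(Z_{t_i})$ plus at most four single terms. By (13), its conditional $\|.\|_8$ norm is at most $C\sigma(Z_{t_i})$. Hölder's inequality then gives $E\Delta^4\le CE(E_T\sigma^2)^4$.

There are $O(T^j)$ quadruples with $j$ distinct indices. For each of them, $E\prod_i\sigma^2(Z_{t_i})\le C\tau^jh^{j-4}$ by (12). Hence

$$E\Delta^4\le CE(E_T\sigma^2)^4\le C\sum_{j=1}^4\tau^j(Th)^{j-4}\le C\tau^4.\tag{14}$$

*(iii) Projection of the linear term.* Let

$$S=E_T[p\otimes D],\qquad\eta(R)=\int p(z)\otimes\delta(z,R)\,f(z)dz.$$

Step (i) gives $\|\eta(R)\|\le Ch^{-1/2}(1+|U|)$ and $\|E\eta\|\le CE\|\beta(Z)\|\le C\tau$. We have

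$$S-E_T\eta=\frac1{T^2}\sum_{s,t}\big[p(Z_t)\otimes\delta(Z_t,R_s)-\eta(R_s)\big].$$

The terms with $s<t$ sum to $T^{-1}\sum_td_t$, where $d_t$ is $p(Z_t)\otimes D_{\{1,\dots,t-1\}}(Z_t)$ minus its conditional mean given $R_1,\dots,R_{t-1}$. By (8) and (13), this sum has $\|.\|_q$ norm at most $CT^{-1/2}\|\sigma(Z)\|_q$ for $q=2,4$. Reversing the order of the sample gives the same bound for the terms with $s>t$.

By (13), the terms with $s=t$ contribute at most $CE_T[(1+|U|)(\sigma^2+\tau)]$ in norm. This is $O(\tau)$ in $\|.\|_4$, by Minkowski's inequality conditional on the instruments and by (14). Using (12) and $\sqrt{\tau/T}\le\tau$, and applying (8) to $E_T\eta-E\eta$, we conclude that

$$\|S-E_T\eta\|_2\le C\tau,\qquad\|S\|_4\le C\big(\tau+(Th)^{-1/2}\big).\tag{15}$$

*(iv) Removal of the smoothing.* Split $S=(S_1,S_2)$ and $\eta=(\eta_1,\eta_2)$ according to the two components of $D$. Then

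$$\eta_2(R)=\int K(v)\,\psi_T(R+hv)\,dv,$$

where $\psi_T$ equals $\psi$ on $\mathbb R\times(0,1)\times\mathcal Z_T$ and vanishes elsewhere. We claim that

$$\|\eta_2(R)-\psi(R)\|\le C(1+|U|)(h^m+e^{-\ell/h}).$$

This is immediate if $\ell=0$. Otherwise, let $\Pi$ be the Taylor polynomial of $\psi$ at $R$ of degree $m-1$. By C.2, $\int K(v)\Pi(R+hv)dv=\psi(R)$. By C.3,

$$\|(\psi_T-\Pi)(R+hv)\|\le C(1+|U|)(1+|v|)^{m+1}\big(h^m+1\{|v|\ge\ell/h\}\big).$$

Integrating against $|K|$ proves the claim.

It follows from C.4 that $E\|\eta_2-\psi\|^2\le C\tau$. Moreover $E\psi=0$ and $\|E\eta_2\|\le C\tau$. Therefore

$$\|E_T\eta_2-\xi\|_2\le C\tau+C\sqrt{\tau/T}\le C\tau.\tag{16}$$

Finally,

$$\hat\Gamma-\Gamma=(E_T[p\otimes p]-\Gamma)+S_1+S_1^*+E_T[(\hat p-p)\otimes(\hat p-p)],$$

$$\hat\xi-\xi=(S_2-\xi)+E_T[\hat u(\hat p-p)].$$

The last term of each line has norm at most $\Delta$, and $\|E_T[p\otimes p]-\Gamma\|_4\le CT^{-1/2}$ by (8). The lemma follows from (14)-(16). $\blacksquare$

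### A.3.4 Proof of Theorem 3

Take mean square norms in Lemma A.2. The Cauchy-Schwarz inequality, Lemmas A.1 and A.3, and C.5 give

$$\frac{\|\mathcal R\|_2}{\sqrt{M_T}}\le C\left(\frac{\tau}{\lambda\sqrt{M_T}}+\frac\tau\lambda+\sqrt{\frac\tau\lambda}+\frac1{\sqrt{Th\lambda^2}}\right).$$

Since $M_T=O(1)$, every term tends to zero by (4). As $\|\mathcal L\|_2=\sqrt{M_T}$, the triangle inequality yields $\|\hat\varphi-\varphi_0\|_2=\sqrt{M_T}\,(1+o(1))$. $\blacksquare$

## Appendix 4: Compatibility of the regularity conditions

**Proof of Proposition 4 (i):** Choose a bounded set $B$ of positive measure on which $K(v)\ne0$ and the $x$-coordinate of $v$ is nonzero. Choose also a ball on which $f>0$. Let $h$ be small, let $v\in B$, and let $r$ lie in the concentric ball of half the radius.

The function $g(s)=f(r+shv)$ is $C^1$ with compact support. It is positive on some maximal interval $(s_0,s_1)$ of length greater than one. As $s\downarrow s_0$, we have $g(s)=O(s-s_0)$ and $g(s+1)-g(s)\to g(s_0+1)>0$. Hence

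$$\int_{s_0}^{s_1}\frac{(g(s+1)-g(s))^2}{g(s)}\,ds=\infty.$$

For each $v\in B$, this holds on a family of parallel lines of positive measure. By Tonelli's theorem, the integral in (7) is infinite. $\blacksquare$

**Proof of Proposition 4 (ii):** Let $Z$ be standard normal, let $\varphi_0(x)=\sin\pi x$, and take

$$f(x|z)\propto\exp\Big(x\tanh z-\frac1{x(1-x)}\Big),\qquad U=X-E[X|Z]+\epsilon,$$

where $\epsilon$ is standard normal and independent of $(X,Z)$. With the Gaussian kernel and $m=2$, Assumptions C.1-C.3 hold. The operator $A$ is injective by uniqueness of the Laplace transform.

Take $h=T^{-1/5}$, $\lambda=T^{-1/6}$, and $\tau$ as in (5). From $\lambda\varphi_0=-(\lambda+\iota^*\Gamma\iota)E\mathcal L$ we get $b(\lambda)\ge c\lambda$, and (6) follows.

Let $\mathcal Z_T=(-z_T,z_T)$, where $f(z_T)=(\log T)^2/(Th)$. Then $z_T=O(\sqrt{\log T})$, and $f(z+s)\le f(z)e^{z_T|s|}$ for $|z|\le z_T$. This gives the pointwise conditions of C.4. Combined with the Gaussian tail bound and $f(x|z)\le C\min(x,1-x)^2$, it also gives $E[e^{-\ell/h}]=O(f(z_T)+h^3)=O(\tau)$. The volume condition holds because $z_T=O(h^{-1/2})$.

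Take $\hat f(z)=\int_0^1\hat f(x,z)dx$ and $\hat\Omega=\chi\tilde\Omega$. Here $\tilde\Omega$ is $\Omega_0$, or any nonnegative, uniformly bounded estimator with $\|E_T(\tilde\Omega-\Omega_0)^2\|_4=O(\tau)$. It remains to check C.5.

The variable $\hat f(z)$ is an average of independent terms in $[0,1/h]$, with mean $(1+o(1))f(z)$ uniformly on $\mathcal Z_T$. Apply Chernoff's bound conditionally on each $Z_t$, after dropping the nonnegative term of index $t$. It shows that $\hat f(Z_t)\ge f(Z_t)/2$ for all $Z_t\in\mathcal Z_T$, outside an event of probability at most $Te^{-c(\log T)^2}$. That event is negligible: the term of index $t$ ensures $\hat f(Z_t)\ge c/(Th)$, so $\gamma\le T^C$ always.

Outside that event, at the sample points in $\mathcal Z_T$, the ratio $\omega$ is bounded and

$$|\omega-1|\le C|\tilde\Omega-\Omega_0|+C|\hat f/f-1|\le C|\tilde\Omega-\Omega_0|+C\|\hat p-p\|.$$

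Since $\|\hat p\|^2\le C+2\|\hat p-p\|^2$, we get $\gamma\le CE_T(\tilde\Omega-\Omega_0)^2+C\Delta$. Lemma A.3, which does not use C.5, now gives $\|\gamma\|_4=O(\tau)$. $\blacksquare$
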